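\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{assum}[defn]{Assumption}
\newtheorem{thm}[defn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xobs}{X_{\mathrm{obs}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\avg}{avg}

\title{How many point obstacles stop a convex planar robot\\ from turning around?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability-based Trajectory Design replaces obstacles with finitely many points, using the fact that a convex planar robot cannot pass between two points that are closer together than its width.
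This paper asks the corresponding question for rotation: how dense must a set of points be if the robot is to be unable to turn around anywhere in it?
For a convex footprint of diameter $D$ and width $W$ that may make any continuous rigid motion, the least density is shown to be
\[
\frac{1}{DW}\exp\left(-(\log\lambda)^{1/2+o(1)}\right)\qquad\text{as }\lambda=D/W\to\infty .
\]
So the heading can be locked by points that leave almost every pose free, but the saving over $1/(DW)$ is smaller than every power of $\lambda$.
The result is applied to the number of points needed to keep a small robot away from fixed polygonal obstacles, when the points may lie anywhere in the workspace.
As $D\to0$, sampling a shortest enclosing fence at spacing $W$ is asymptotically optimal for one polygon.
For several polygons it is optimal when $D$ is below a threshold of the form $\exp(-(\log\lambda)^{1/2+o(1)})$.
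Above another threshold of the same form, it is not optimal even for two squares.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trajectory planner that runs in real time benefits from having few collision constraints.
The Reachability-based Trajectory Design (RTD) method of Kousik, Vaskov, Bu, Johnson-Roberson, and Vasudevan \cite{rtd} obtains a short list of constraints by replacing each obstacle with points sampled from a curve around it.
The spacing is chosen so that no continuous rigid motion of the robot can reach the obstacle without touching a point.
Every point becomes one constraint, so it is natural to ask whether a different arrangement could be safe with fewer points.

A rigid motion consists of a translation and a rotation.
A row of points acts on the first of these, by keeping the robot from passing through.
Points could also act on the second.
If a few of them kept the robot from turning, then an obstacle would only need protection from the directions in which the robot can arrive.
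This leads to the question studied here: \emph{how many points does it take to stop the robot from turning around?}

Let the robot have diameter $D$ and width $W$.
Order $1/D^2$ points per unit area are necessary, since otherwise there is an empty disk in which to spin.
Order $1/(DW)$ points per unit area suffice, since a square grid of lines $D/8$ apart, sampled at spacing $W/8$, leaves no room for the robot at all.
These bounds differ by the aspect ratio $\lambda=D/W$.
The main \textbf{contribution} of this paper is to locate the answer between them: it lies below $1/(DW)$ by a factor $\exp((\log\lambda)^{1/2+o(1)})$.

\subsection{Related Work}

We know of no earlier study of this density, and of no bounds on it other than the two above.
We discuss two neighboring bodies of work.

\subsubsection{Confining a Body with Points}
Strang \cite{strang} showed that the width of a convex body determines which gaps it can pass through.
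Section 6 of \cite{rtd} builds on this to give sufficient point spacings for a buffered obstacle, and Vaskov et al.\ \cite{vaskov} extend the approach to moving obstacles.
These results certify particular point sets, and do not compare them with all safe point sets.
In caging and immobilization \cite{vahedi,czyzowicz}, a few points confine a body whose initial pose is known.
Our points must instead work for every initial pose.
Shortest fences around a collection of objects are studied algorithmically by Abrahamsen et al.\ \cite{fencing}, where the barrier is required to consist of closed curves.

\subsubsection{Needles and Forests}
Besicovitch \cite{besicovitch} showed that a segment can be turned around within an arbitrarily small area.
Chang and Cs\"ornyei \cite{chang}, Cs\"ornyei, H\'era, and Laczkovich \cite{chl}, and Janzer \cite{janzer} study related motions of other sets.
In the needle problem one designs a small region that permits turning, whereas we design a sparse obstacle that forbids it.
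Dense forests \cite{alon} are point sets that meet every sufficiently long rectangle of a given width.
Excluding every pose in this way requires density at least $1/(DW)$, by comparing areas.
H\"ofling, Frey, and Franosch \cite{hofling} simulate a needle of zero width among random points, where rotation becomes slow as the density grows.

\subsection{Approach}

To lock the heading, we place combs of points at the nodes of a binary tree.
Each comb rounds the line along which the robot lies, and a composition of these roundings is conserved by every collision-free motion.
The nesting of scales is in the spirit of the Venetian blind constructions of geometric measure theory (see \cite{chang,chl}).

For the lower bound, we suppose that the free poses split into two classes that cannot be joined.
We zoom in at random on the interface between them, until we find a connected set of free poses that meets both classes.
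The estimate uses a pair count for projections as in Kaufman \cite{kaufman}, applied on blocks of scales as in Hochman and Shmerkin \cite{hs}.
It is the connectedness of pieces of the interface that makes the count work on every block.

\subsection{Contributions}

This paper makes \textbf{three contributions}, all for convex planar footprints with unrestricted continuous rigid motions.
Write $n=\log_2\lambda$.
\textbf{First}, for large $n$, we construct a point set of density $O(\sqrt n\,2^{-\sqrt n})/(DW)$ in which the robot cannot turn around.
\textbf{Second}, for large $n$, we prove that every such set has density at least $2^{-13\sqrt n\log_2 n}/(DW)$.
\textbf{Third}, for fixed polygonal obstacles and a robot whose diameter tends to zero, we compare fence sampling with all safe point sets in the workspace.
It is asymptotically optimal for a single polygon, and for any number of polygons if $D\,2^{13\sqrt n\log_2(n+2)}\to0$.
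It can fail to be optimal if $D\ge2^{-0.9\sqrt n}$.

\subsection{Organization and Notation}

Section \ref{sec:geometry} defines the problem and states the main theorem.
Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds.
Section \ref{sec:application} applies them to obstacle discretization.
The longer proofs are in the appendices.

From here on, logarithms have base $2$, and $C$ denotes an absolute constant that may change between occurrences.
We write $|\cdot|$ for the cardinality of a finite set or the length of an interval.
Interior, convex hull, and perimeter are $\inter$, $\conv$, and $\per$.
The mean of $f$ over $Q$ is $\avg_Q f$.
A \emph{continuum} is a nonempty, compact, connected set.
A nonvertical line in the $(s,y)$-plane is identified with the affine function $z$ whose graph it is, and $z'$ is its slope.

\section{Robot Geometry and Main Result}\label{sec:geometry}

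This section describes the robot and its motions, states the main result, and reduces the shape of the robot to two rectangles.

\subsection{Locking the Heading}

\begin{assum}\label{ass:footprint}
The \emph{footprint} $X_0\subset\R^2$ is a compact convex set with nonempty interior.
Its diameter is $D$.
Its width $W$, denoted $\overline r$ in \cite{rtd}, is the least distance between two parallel lines that enclose it.
We set $\lambda=D/W$ and $n=\log\lambda$.
\end{assum}

\begin{defn}\label{def:motion}
A \emph{pose} is a pair $g=(x,\theta)\in\R^2\times\R$.
The footprint at this pose is $X_0$ rotated by the \emph{heading} $\theta$, then translated by $x$.
A \emph{motion} is a continuous path of poses.
Given a locally finite set $P\subset\R^2$, a pose is \emph{free} if its footprint contains no point of $P$, and a motion \emph{avoids} $P$ if all of its poses are free.
\end{defn}

\noindent Motions are the transformation families of \cite{rtd}, with the heading kept as a real number.
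Poses form a group under composition, and Lebesgue measure on this group is invariant on both sides.

\begin{defn}\label{def:lock}
The set $P$ \emph{locks the heading} if no motion avoiding $P$ changes the heading by $\pi$ or more.
The \emph{density} of $P$ is $\liminf_{r\to\infty}|P\cap[-r,r]^2|/(4r^2)$.
Let $\rho(X_0)$ be the infimum of the densities of the sets that lock the heading.
\end{defn}

\begin{thm}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that every footprint as in Assumption \ref{ass:footprint} with $n\ge n_0$ satisfies
\begin{equation}\label{eq:main}
2^{-13\sqrt n\,\log n}\ \le\ DW\rho(X_0)\ \le\ C\sqrt n\;2^{-\sqrt n}.
\end{equation}
\end{thm}

\subsection{The Box and the Core}

\begin{lem}\label{lem:geometry}
The footprint has the following properties.
\begin{enumerate}
\item[(i)] It lies in a $D\times W$ rectangle, called the \emph{box}.
\item[(ii)] It contains a $D/2\times W/4$ rectangle, called the \emph{core}, whose long sides are parallel to a diameter.
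We call the long center line of the core, extended to a full line, the \emph{axis}.
\item[(iii)] In every direction, it has a chord of length at least $W$.
In a direction at angle $\varphi$ to the normal of the axis, it has a chord of length at least $W/(|\cos\varphi|+1/\lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), intersect an enclosing strip of width $W$ with a perpendicular one of width $D$.
For (ii), take a segment of length $D$ in $X_0$.
Some point of $X_0$ is at distance at least $W/2$ from its line, and that point projects into the segment because the segment is a diameter.
The triangle they span contains the core.
For (iii), the chord vectors of $X_0$ form the convex set $X_0-X_0$, whose support function is at least $W$.
So this set contains the disk of radius $W$ about the origin.
It therefore also contains the rhombus with half-diagonals $D$ along the axis and $W$ normal to it, which gives the second bound.
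\end{proof}

\noindent Changing the body frame shifts all headings by a constant, so we may attach the frame to either rectangle.
Next, we use the core to prove the upper bound.

\section{Locking the Heading with Few Points}\label{sec:upper}

This section constructs points that hold the robot near a straight line throughout a large square, then tiles the plane with such squares.
Here, the \emph{center} of the robot is the center of its core.
A reader who wants only the result can skip to Lemma \ref{lem:rails}.

\subsection{Keeping the Robot on a Line}

To see the idea, imagine a comb on a vertical line, with short teeth made of closely spaced points and long gaps between them.
While the robot lies across the comb, it cannot move from one gap to another.
Two neighboring combs therefore record the robot's axis approximately.
This record is lost when the robot slides off them, unless the next pair of combs can reconstruct it.
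The next pair can do so if its period is much smaller than the teeth of the first pair.

Refining the period at every step would use one scale for each robot length traveled.
However, of two neighboring pairs, it does not matter which is the finer.
We can therefore order the periods like the marks on a ruler, so that $H$ scales serve for about $2^H$ robot lengths.
Consecutive scales differ by a factor of about $2^H$, so the construction fits when $2^{H^2}$ is about $\lambda$.

\begin{lem}\label{lem:rails}
Let $S$ be a closed square of side $\ell\ge D$, let $H=\lceil\log(\ell/D)\rceil+5$, and let $0<\varepsilon\le1/16$.
Suppose that
\begin{equation}\label{eq:rails}
\lambda\ \ge\ 2^{H^2}\varepsilon^{-H-1}.
\end{equation}
Then there is a set $P$ of at most $C\varepsilon H\ell/W$ points, all within distance $D$ of $S$, with the following property.
Along any motion that avoids $P$ and keeps the center in $S$, the heading changes by at most $8\varepsilon$, and the center stays within $40\varepsilon\ell$ of the initial axis.
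\end{lem}

\noindent Appendix \ref{app:rails} contains the proof.

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Take $\varepsilon=1/16$, $H=\lfloor\sqrt n\rfloor-2$, and $\ell=2^{H-5}D$.
Then \eqref{eq:rails} holds because $(H+2)^2\le n$.
Tile the plane with squares of side $\ell$, place a copy of the set from Lemma \ref{lem:rails} at each, and sample all sides of the squares at spacing at most $W/8$.
The core contains the disk of radius $W/8$ about the center, so the center can never reach a side.
Thus, every motion avoiding these points changes the heading by at most $1/2$.
There are at most $CH\ell/W$ points per square, so the density is at most $CH/(\ell W)\le C\sqrt n\,2^{-\sqrt n}/(DW)$.
\end{proof}

\begin{rem}
The footprint has area at most $DW$.
So, in this periodic set, all but a fraction $C\sqrt n\,2^{-\sqrt n}$ of the poses are free, and the robot cannot turn around from any of them.
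\end{rem}

\section{Turning Around Among Fewer Points}\label{sec:lower}

This section shows that the construction above is nearly the best possible.
Its main result is Lemma \ref{lem:mixing}, which says that, where points are scarce, they cannot separate the nearby poses into two substantial classes.

\subsection{Colorings of the Poses}

Scale so that $D=1$ and $W=2^{-n}$, and choose the body frame so that the box is $[-\frac12,\frac12]\times[-\frac W2,\frac W2]$.
We use the parameters
\begin{equation}\label{eq:parameters}
k=\lceil\sqrt n\log n\rceil,\quad K=2^k,\quad a=\lceil\log^2n\rceil,\quad A=2^a,\quad\eta=n^{-2},\quad h_t=\Big(\frac{\eta}{2AK}\Big)^t.
\end{equation}
Let $T$ be the largest integer with $h_T\ge W$, let $L=4A^T$, and let $I_0=[-L/2,L/2]$.
Then $Tk\le n$, so $T\le\sqrt n/\log n$.
In addition, $L\le K^2$ for large $n$, and $L\to\infty$ as $n\to\infty$.

For a line $z$ and $\sigma\in\R$, let $g(\sigma,z)$ be the pose with position $(\sigma,z(\sigma))$ and heading $\arctan z'$.

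\begin{defn}\label{def:coloring}
A \emph{coloring} for $P$ is a Borel function $\chi$ from poses to $\{-1,1\}$ that is constant along every motion avoiding $P$.
Let $\gamma=g(\sigma,z)$, where $\sigma$, $z(-L/2)$, and $z(L/2)$ are independent and uniform in $[-1,1]$.
The \emph{local average} of $\chi$ is $\overline\chi(g)=\mathbb E\,\chi(g\gamma)$.
\end{defn}

\noindent The random pose $\gamma$ moves the position by at most $2$ and the heading by at most $2/L\le1/2$.
Its law has a density, so $\overline\chi$ is continuous.

\begin{lem}\label{lem:mixing}
Let $n$ exceed a sufficiently large absolute constant, and let $\chi$ be a coloring for $P$.
Suppose that the disk of radius $K^2D$ about $x$ contains at most $\lambda K^{-8}$ points of $P$.
Then $|\overline\chi(x,\theta)|\ge1-1/n$ for every $\theta$.
\end{lem}

\noindent Appendix \ref{app:mixing} contains the proof.

\subsection{The Lower Bound}

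\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that $P$ locks the heading.
Set $\chi=1$ at every pose of negative heading, and at every pose joined to one by a motion avoiding $P$.
Set $\chi=-1$ elsewhere.
This is a coloring, and it equals $-1$ wherever $\theta\ge\pi$.
Hence $\overline\chi(x,-1)=1$ and $\overline\chi(x,\pi+1)=-1$ for every $x$, so $\overline\chi(x,\cdot)$ has a zero.
By Lemma \ref{lem:mixing}, every disk of radius $K^2D$ contains more than $\lambda K^{-8}$ points.
Averaging over the center of the disk shows that the density is at least $K^{-12}/(\pi DW)$.
This exceeds $2^{-13\sqrt n\log n}/(DW)$ for large $n$.
\end{proof}

\noindent Next, we return to the problem of protecting an obstacle.

\section{Application to Obstacle Discretization}\label{sec:application}

This section compares sampling along curves with all other safe placements of points.
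As in \cite[Section 6]{rtd}, safety is required for every continuous rigid motion, so that it does not depend on the robot's dynamics.

\begin{assum}\label{ass:obstacle}
The obstacle $\Xobs$ is a finite union of pairwise disjoint closed simple polygons, including their interiors.
It lies in the interior of a closed square $X$, the \emph{workspace}.
\end{assum}

\begin{defn}\label{def:safe}
A finite set $P\subset X$ is \emph{safe} if every motion that avoids $P$, and starts with the footprint disjoint from $X$, keeps the footprint disjoint from $\Xobs$.
Let $N(X_0)$ be the least size of a safe set.
The \emph{fence length} $F$ is the minimum, over all partitions of the polygons into groups, of the sum of the perimeters of the convex hulls of the groups.
\end{defn}

\noindent Sampling slightly enlarged hulls at spacing $W$, the upper limit on the spacing in \cite{rtd}, uses about $F/W$ points.
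The next theorem says when this can be improved.

\begin{thm}\label{thm:fence}
Fix $\Xobs$ and $X$ as in Assumption \ref{ass:obstacle}, and consider any sequence of convex footprints with $D\to0$.
\begin{enumerate}
\item[(a)] In all cases, $\limsup W N(X_0)\le F$.
\item[(b)] If $\Xobs$ is a single polygon, then $WN(X_0)\to F$.
\item[(c)] If $D\cdot2^{13\sqrt n\log(n+2)}\to0$, then $WN(X_0)\to F$.
\item[(d)] Let $X=[-3,3]^2$, and let $\Xobs$ consist of the axis-parallel unit squares centered at $(-1,0)$ and $(1,0)$, so that $F=8$.
If $D\ge2^{-0.9\sqrt n}$, then $\limsup WN(X_0)<7.97$.
\end{enumerate}
\end{thm}

\noindent Appendix \ref{app:fence} contains the proof.
Part (a) is the argument of \cite{strang,rtd}, included for completeness.
Part (b) needs only straight motions.
Parts (c) and (d) rest on Lemmas \ref{lem:mixing} and \ref{lem:rails} respectively.

\begin{rem}
Part (c) covers every sequence in which $\lambda$ is bounded by a power of $1/D$.
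Part (d) shows that some restriction on $\lambda$ is necessary, however small the robot is.
We have not tried to optimize the constant $7.97$.
\end{rem}

\begin{rem}
Definition \ref{def:safe} puts no limit on how far the points lie from the obstacle.
If they must lie within a small buffer, as in \cite{rtd}, the lower bounds in (b) and (c) still hold, but more than $F/W$ points may be needed.
\end{rem}

\section{Conclusion}

This paper finds the density of points needed to keep a thin convex planar robot from turning around, up to a factor of order $\log\log\lambda$ in the exponent of \eqref{eq:main}.
We do not know whether that factor can be removed.
The same rate governs when fence sampling is guaranteed to be an asymptotically optimal discretization of polygonal obstacles.
The savings constructed here appear only at aspect ratios far beyond those of physical robots.
For planning, the more relevant conclusion is Theorem \ref{thm:fence}(c): for small robots of moderate shape, no arrangement of points that is safe for all rigid motions improves on a shortest fence to leading order.
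It remains open whether, for very thin robots, the ratio of $F/W$ to $N(X_0)$ can be made arbitrarily large by a choice of obstacle.

\appendix

\section{Proof of Lemma \ref{lem:rails}}\label{app:rails}

This appendix places the combs, defines a label for each free pose, and shows that the label is conserved.

Scale so that $D=16$, and set $R=2^H$, so that $2\ell\le R\le4\ell$.
Choose coordinates with $S=[1,1+\ell]^2\subset[1,R-1]^2$.
Let $\omega=W/8=2/\lambda$, so the core is an $8\times2\omega$ rectangle.
We treat motions whose initial axis has slope in $[-1,1]$.
Only the core is used, so adding the reflection of our points in the diagonal of $S$ handles all other motions.
At the end, we discard the points farther than $D$ from $S$, which the robot cannot touch.

Call a pose \emph{admissible} if its center $(x_1,x_2)$ is in $S$ and its axis $z$ has $|z'|\le2$.
Since $\frac32\sqrt5+\omega<4$, the core at such a pose contains every point $(s,y)$ with
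\begin{equation}\label{eq:core}
|s-x_1|\le\tfrac32\quad\text{and}\quad|y-z(s)|\le\omega.
\end{equation}

\subsection{The Combs}

Call $j\in\{1,\dots,R-1\}$ a \emph{station}.
Its \emph{level} is the largest $v$ such that $2^v$ divides $j$.
The stations form a binary tree with root $R/2$, in which the descendants of a station $j$ of level $v$ are the $i$ with $0<|i-j|<2^v$.
Of two consecutive stations, the odd one is a descendant of the even one.
For $0\le v\le H-1$, set
\[
q=\varepsilon/R,\qquad\tau_v=\varepsilon q^{H-1-v},\qquad b_v=2^{v+2}q\,\tau_v.
\]
By \eqref{eq:rails}, $b_v\ge b_0=4\varepsilon^{H+1}2^{-H^2}\ge\omega$.

A station $j$ of level $v$ has two combs, on the lines $s=j$ and $s=j+\frac12$.
Each consists of the points with ordinates $m\tau_v+i\omega$, where $m$ and $i$ are integers with $m\tau_v\in[-R,2R]$ and $|i|\omega\le b_v$.
One comb has at most $(4R/\tau_v)(3b_v/\omega)=48\cdot2^v\varepsilon/\omega$ points, and there are $R2^{-v}$ combs of level $v$.
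The total is at most $48\varepsilon HR/\omega\le C\varepsilon H\ell/W$.

Say that a line $z$ \emph{passes} a station $j$ of level $v$ if $z(j)$ and $z(j+\frac12)$ are both farther than $b_v$ from $\tau_v\mathbb Z$.
By \eqref{eq:core}, the axis of a free admissible pose with $x_1\in[j,j+1]$ passes stations $j$ and $j+1$, for $1\le j\le R-2$.

\subsection{The Conserved Label}

Let $j$ have level $v$.
Given a line $z$, replace $z(j)$ and $z(j+\frac12)$ with the midpoints of the intervals $[m\tau_v,(m+1)\tau_v)$ that contain them, and let $r_jz$ be the line with these two values.
Then
\begin{equation}\label{eq:rounding}
|(r_jz)'-z'|\le2\tau_v,\qquad|(r_jz)(s)-z(s)|\le\tau_v\big(\tfrac12+2|s-j|\big).
\end{equation}
Define $\Lambda_jz$ by applying $r_j$ to $z$, then the rounding of the parent of $j$, and so on up to and including the root.

Suppose that $i$ is a descendant of $j$ and that $z$ passes $j$.
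We claim that $\Lambda_iz=\Lambda_jz$.
The roundings in $\Lambda_i$ that precede $r_j$ belong to descendants of $j$ of distinct levels.
By \eqref{eq:rounding}, together they change the values at $j$ and $j+\frac12$ by at most
\[
2^{v+1}\sum_{u<v}\tau_u\ \le\ 2^{v+2}q\,\tau_v\ =\ b_v.
\]
Since $z$ passes $j$, this does not alter the output of $r_j$, which proves the claim.

Give a free admissible pose with axis $z$ and $x_1\in[j,j+1]$ the label $\Lambda_jz$.
By the claim, this equals $\Lambda_{j+1}z$, so the definitions agree when $x_1$ is an integer.
The map $r_j$ is constant near any line that passes $j$.
Hence the label is locally constant, and is conserved along any motion through free admissible poses.

By \eqref{eq:rounding} and $\sum_v\tau_v\le2\varepsilon$, the label differs from the axis by at most $4\varepsilon$ in slope, and by at most $5\varepsilon R$ in value on $[1,R-1]$.
So, while the motion is admissible, the slope of the axis changes by at most $8\varepsilon\le\frac12$, and its values on $[1,R-1]$ change by at most $10\varepsilon R\le40\varepsilon\ell$.
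A slope that starts in $[-1,1]$ therefore never reaches $\pm2$, and the whole motion is admissible.
Both conclusions follow, because $\arctan$ is $1$-Lipschitz and the center lies on the axis. \qed

\section{Proof of Lemma \ref{lem:mixing}}\label{app:mixing}

We begin with an outline.
If the lemma fails, there is a family of lines in which both colors are common.
We repeatedly pass to a thinner and shorter family with the same property, making random choices along the interface between the colors.
With positive probability, the number of nearby points falls almost as fast as the thickness.
When the thickness is close to $W$, no points remain, and there can be only one color.

We now give the details, with $D=1$ and the parameters \eqref{eq:parameters}.
All inequalities between these parameters are asserted for sufficiently large $n$.
By a change of coordinates, we may assume for contradiction that $|\overline\chi|<1-1/n$ at the identity pose, and that the disk of radius $K^2$ about the origin contains at most $K^{-8}/W$ points of $P$.

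\subsection{States}

For a closed interval $I\subset I_0$ with $|I|\ge4$, let $\|z\|_I=\max_{s\in I}|z(s)|$, and let $B_I(z,h)$ be the closed ball of lines in this norm.
Taking the values at the endpoints of $I$ as coordinates, this ball is a square of side $2h$.
For $s\in I$, the value $z(s)$ is a convex combination of the coordinates, so one of them has coefficient at least $\frac12$.
Consequently:
\begin{equation}\label{eq:strip}
\text{for $s\in I$ and $y\in\R$, at most a fraction $2W/h$ of a ball of radius $h$ has $|y-z(s)|\le W$.}
\end{equation}

We only color lines in $B_{I_0}(0,1)$, which have $|z'|\le\frac12$.
For these, the box at $g(\sigma,z)$ lies in $\{(s,y):|s-\sigma|\le1,\ |y-z(s)|\le W\}$.
Call $z$ \emph{clear over $I$} if no $(s,y)\in P$ has $s\in I$ and $|y-z(s)|\le W$.
In that case the poses $g(\sigma,z)$ with $[\sigma-1,\sigma+1]\subset I$ are free and share a color, which we denote $\chi_I(z)$.
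Otherwise, set $\chi_I(z)=0$.
If $J\subset I$ and $|J|\ge4$, then $\chi_J=\chi_I$ on the lines that are clear over $I$.

For $0\le t\le T$, a \emph{state} of index $t$ consists of an interval $I_t$ of length $LA^{-t}$ and a ball $Q_t=B_{I_t}(z_t,h_t)\subset B_{I_0}(0,1)$.
Let
\[
N_t=\big|\{(s,y)\in P:\ s\in I_t,\ |y-z_t(s)|\le2h_t\}\big|.
\]
Because $h_t\ge W$, this counts every point that prevents a line of $Q_t$ from being clear over $I_t$.
With $\beta_t=1-1/n+(6t+1)\eta$, we call the state
\[
\text{\emph{balanced} if }\ |\avg_{Q_t}\chi_{I_t}|\le\beta_t,\qquad\text{\emph{light} if }\ N_tW\le h_{t+1}.
\]
Note that $\beta_T+\eta<1$.

The initial state has $z_0=0$.
Since $L\le K^2$, our assumption gives $N_0W\le K^{-8}\le h_1$, so it is light.
By \eqref{eq:strip}, at most a fraction $2K^{-8}\le\eta$ of $Q_0$ is not clear.
So $\avg_{Q_0}\chi_{I_0}$ is within $\eta$ of the value of $\overline\chi$ at the identity, and the initial state is balanced.

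On the other hand, no state of index $T$ is both balanced and light.
Lightness gives $N_TW\le h_{T+1}<W$, so $N_T=0$.
Then, with $\sigma$ the midpoint of $I_T$, the poses $g(\sigma,z)$ for $z\in Q_T$ form a path-connected set of free poses.
Hence $|\avg_{Q_T}\chi_{I_T}|=1$.
We complete the proof by constructing such a state.

\subsection{Continua in the Interface}

We use two standard topological facts.
\begin{enumerate}
\item[(T1)] If a closed subset of a closed square separates two points of the square, then so does some continuum contained in that subset.
For the sphere, see \cite[Chapter V]{newman}.
The statement for the square follows by gluing two copies along their boundaries.
\item[(T2)] A continuum $\Gamma$ contains, through any of its points, a subcontinuum of any prescribed diameter between $0$ and $\diam\Gamma$.
This holds because the point is joined to $\Gamma$ by an increasing family of subcontinua that is continuous in the Hausdorff metric \cite[Section 14]{nadler}.
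\end{enumerate}

Consider a balanced state of index $t<T$.
Write $I=I_t$ and $\delta=h_t/K$, and measure distances between lines with $\|\cdot\|_I$.
On the square $Q'=B_I(z_t,h_t-\delta)$, define the continuous function $\psi$ and the closed set $G$ by
\[
\psi(z)=\avg_{B_I(z,\delta)}\chi_I,\qquad G=\{z\in Q':|\psi(z)|\le\beta_t+\eta\}.
\]
Tile $Q_t$ with $K^2$ balls of radius $\delta$, and let $Z\subset Q'$ be the grid of their centers.

\begin{lem}\label{lem:interface}
There are $u\in\{0,\dots,k\}$ and $Z^*\subset Z$ with $|Z^*|\ge\eta K^2/(2k+2)$ such that the following holds with $d=2^u\delta$.
For each $z\in Z^*$, there is a continuum $\Gamma_z\subset G\cap B_I(z,2d)$ whose diameter is at most $2d$, and at least $d$ if $u\ge1$.
\end{lem}

\begin{proof}
The mean of $\psi$ over $Z$ equals $\avg_{Q_t}\chi_I$, so it lies in $[-\beta_t,\beta_t]$.
Since $|\psi|\le1$, each of the sets
\[
Z_+=\{z\in Z:\psi(z)\ge-\beta_t-\eta\},\qquad Z_-=\{z\in Z:\psi(z)\le\beta_t+\eta\}
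\]
has at least $\eta K^2/2$ elements.
Call $z$ \emph{served} if some continuum $\Gamma\subset G$ lies in $B_I(z,\diam\Gamma)$.
Each $z\in G$ is served by $\{z\}$.

Suppose that $z_+\in Z_+$ and $z_-\in Z_-$ are both unserved.
Then $\psi(z_+)>\beta_t+\eta$ and $\psi(z_-)<-\beta_t-\eta$, so $G$ separates them in $Q'$.
By (T1), some continuum $\Gamma\subset G$ separates them.
Let $U$ be the smallest closed coordinate rectangle containing $\Gamma$.
Every point of $U$ is served by $\Gamma$.
If $U$ met two opposite sides of $Q'$, every point of $Q'$ would be served.
So $Q'\setminus U$ is connected and contains $z_+$ and $z_-$, which is a contradiction.

Hence, all of $Z_+$ or all of $Z_-$ is served.
Sort the served points according to whether the diameter of their continuum lies in $[0,2\delta]$ or in $(2^u\delta,2^{u+1}\delta]$ for some $1\le u\le k$, and keep the largest class.
\end{proof}

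We turn each $\Gamma_z$ into the root of a complete binary tree of continua, of depth $u$.
Given a node of diameter $\Delta$, choose two of its points at distance $\Delta$.
By (T2), take through each a subcontinuum of diameter $(1-1/n)\Delta/2$.
These are the node's children, and they are at distance at least $\Delta/n$ from each other.
Set $d_j=2^{-j}d$, so that $d_u=\delta$.
Since $(1-1/n)^k\ge\frac12$,
\begin{equation}\label{eq:tree}
\text{a node of depth $j$ has diameter at most $2d_j$, and its children are at least $d_j/(2n)$ apart.}
\end{equation}

\subsection{One Random Step}

Suppose that the state is also light.
Choose $z$ uniformly from $Z^*$, follow a uniformly random branch of its tree, and let $\hat z$ be a point of the leaf.
Independently, choose $J=I_{t+1}$ uniformly from the $A$ equal closed subintervals of $I$.
Every choice that is not random is made by a fixed rule from the choices preceding it.

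By \eqref{eq:strip}, at most a fraction $2N_tW/\delta\le2h_{t+1}/\delta\le\eta$ of $B_I(\hat z,\delta)$ is not clear over $I$.
Since $\hat z\in G$,
\begin{equation}\label{eq:transfer}
|\avg_{B_I(\hat z,\delta)}\chi_J|\le\beta_t+2\eta.
\end{equation}
Let $E=B_J(0,h_{t+1})$ and $B'=B_I(\hat z,(1-\eta)\delta)$.
Extrapolating from $J$ to $I$ gives $E\subset B_I(0,2Ah_{t+1})=B_I(0,\eta\delta)$.
So, for each $e\in E$, the square $B'+e$ lies in $B_I(\hat z,\delta)$ and has at least a fraction $1-2\eta$ of its area.
By \eqref{eq:transfer}, $|\avg_{B'+e}\chi_J|\le\beta_t+6\eta=\beta_{t+1}$.

Averaging over $e$ shows that the continuous function $w\mapsto\avg_{w+E}\chi_J$ has mean in $[-\beta_{t+1},\beta_{t+1}]$ over $B'$.
It attains its mean at some $z_{t+1}\in B'$.
This gives a balanced state of index $t+1$, with
\begin{equation}\label{eq:nested}
Q_{t+1}\subset B_I(\hat z,\delta)\subset Q_t.
\end{equation}
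Starting from the initial state, repeat this step until reaching index $T$ or a state that is not light.

\subsection{Counting the Remaining Points}

\begin{lem}\label{lem:light}
For each $1\le t\le T$, the probability that a state of index $t$ is reached and is not light is at most $1/n+1/K$.
\end{lem}

\begin{proof}
Fix $t$.
Consider the step from index $i$ to $i+1$, where $i<t$, and use $\delta$, $d$, $u$, and $Z^*$ for the quantities of that step.
Define the \emph{trace} of a node $\Gamma$ as
\[
\{(s,y):\ s\in I_i,\ |y-w(s)|\le2\delta\text{ for some }w\in\Gamma\}.
\]
By \eqref{eq:nested} and $2h_t\le\delta$, a point $(s,y)$ counted by $N_t$ lies in the trace of every node of the chosen branch.
In particular, the chosen $z\in Z^*$ has $|y-z(s)|\le2d+2\delta\le4d$.

\emph{Overlaps of traces.}
Imagine that all of $I_1,\dots,I_T$ are drawn even if the process stops.
Given the state of index $i$ and the choice of branch in this step, $I_t$ is uniform among $M=A^{t-i}$ equal subintervals of $I_i$.
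Divide the $u$ levels of the tree into consecutive \emph{blocks} of $\log M=a(t-i)$ levels, the last possibly shorter.
Consider a block running from depth $l$ to depth $l'$.
The \emph{multiplicity} of a node $\Gamma$ of depth $l'$ is the number of nodes of depth $l'$ that have the same ancestor at depth $l$, and whose traces meet the trace of $\Gamma$ at a point with $s\in I_t$.

Let $\Gamma$ be the chosen node of depth $l'$.
Let $\Gamma'$ be another node of this depth, whose last common ancestor with $\Gamma$ has depth $j\ge l$.
Fix $w\in\Gamma$ and $\tilde w\in\Gamma'$.
By \eqref{eq:tree}, $\|w-\tilde w\|_{I_i}\ge d_j/(2n)$, and the two traces can meet at abscissa $s$ only if
\[
|w(s)-\tilde w(s)|\le4d_{l'}+4\delta\le8d_{l'}.
\]
For a nonzero affine function $f$, the set $\{s\in I_i:|f(s)|\le c\}$ is an interval of length at most $4c|I_i|/\|f\|_{I_i}$.
So the traces meet over $I_t$ with conditional probability at most $64n\,2^{j-l'}+2/M$.
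The conditional expectation of the multiplicity of $\Gamma$ is therefore at most
\[
1+\sum_{j=l}^{l'-1}2^{l'-j-1}\Big(64n\,2^{j-l'}+\frac2M\Big)\ \le\ 3+32nk\ \le\ n^2,
\]
where we used $2^{l'-l}\le M$.

Let $\mathcal G$ be the event that index $t$ is reached and that, in every block of every step $i<t$, the chosen node has multiplicity at most $n^4$.
There are at most $Tk\le n$ blocks in all.
By Markov's inequality, the probability that index $t$ is reached but $\mathcal G$ fails is at most $1/n$.

\emph{Survival of one point.}
Every point counted by $N_t$ is also counted by $N_0$.
Fix a point $p=(s,y)$ counted by $N_0$.
The probability that $s\in I_t$ is at most $2A^{-t}$.
Now condition on all of the intervals, with $s\in I_t$.
The choices of grid points and branches remain uniform.

In step $i$, at most $9K2^u$ points $z$ of the grid satisfy $|y-z(s)|\le4d$.
Indeed, once the coordinate with the smaller coefficient is fixed, the other lies in an interval of length at most $16d$, and the grid has spacing $2\delta$.
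By Lemma \ref{lem:interface}, such a point is chosen with conditional probability at most $n^32^u/K$.

Next, consider a block from depth $l$ to depth $l'$, given the branch down to depth $l$.
If some descendant at depth $l'$ has $p$ in its trace and has multiplicity at most $n^4$, then at most $n^4$ such descendants have $p$ in their traces.
So the conditional probability of choosing a node with both properties is at most $n^42^{l-l'}$.

Step $i$ has at most $1+k/(a(t-i))$ blocks, and their lengths add up to $u$.
Multiplying the bounds above, the conditional probability that $\mathcal G$ holds and $p$ is counted by $N_t$ is at most
\[
\prod_{i=0}^{t-1}K^{-1}n^{7+4k/(a(t-i))}\ \le\ K^{-t}\,n^{7t}\,n^{4k(\log n)/a}\ \le\ K^{-t}\,n^{7t}\,K^4.
\]
Here we used $\sum_{m=1}^t1/m\le\log n$ and $a\ge\log^2n$.

Finally, \eqref{eq:parameters} gives $(AK)^{-t}\le n^{3t}h_t$ and $h_t\le K^2h_{t+1}$.
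Also, $2n^{10t}\le2^{1+10\sqrt n}\le K$.
Summing over $p$,
\[
\mathbb E\big[N_tW\,\mathbf 1_{\mathcal G}\big]\ \le\ 2N_0W\,(AK)^{-t}n^{7t}K^4\ \le\ N_0W\,K^7h_{t+1}\ \le\ h_{t+1}/K.
\]
By Markov's inequality, the probability that $\mathcal G$ holds and the state is not light is at most $1/K$.
\end{proof}

Since $T(1/n+1/K)<1$, with positive probability every state is light.
The process then reaches a balanced and light state of index $T$, which we showed to be impossible.
This proves Lemma \ref{lem:mixing}. \qed

\section{Proof of Theorem \ref{thm:fence}}\label{app:fence}

This appendix first records a version of Strang's gap argument \cite{strang} for closed fences, then proves the four parts in order.

\subsection{Crossing a Fence}

\begin{lem}\label{lem:crossing}
Let $E=\bigcap_i\Pi_i$ be a convex polygon, where the $\Pi_i$ are the closed half-planes determined by its sides.
Obtain $E^+$ by moving each line $\partial\Pi_i$ outward by $D$.
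Suppose that a motion starts with the footprint not contained in $E^+$ and ends with it in $\inter E$.
Then, at some time and for some $i$, a longest chord of the footprint parallel to $\partial\Pi_i$ lies in $\partial\Pi_i\cap E^+$.
\end{lem}

\begin{proof}
The length of the longest chords in a given direction is the radial function of $X_0-X_0$, which is continuous.
So a limit of longest chords is a longest chord.
Also, a convex combination of two longest chords in one direction is again a longest chord.

Call a pose \emph{inside} if, for every $i$, all longest chords parallel to $\partial\Pi_i$ lie in $\inter\Pi_i$.
This is an open condition.
A footprint that meets every $\Pi_i$ lies in $E^+$, so the initial pose is not inside, while the final pose is.
Hence some pose of the motion is a limit of inside poses without being inside.
At this pose, each $\Pi_i$ contains a longest chord parallel to its boundary, so the footprint lies in $E^+$.
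For some $i$, there is also such a chord outside $\inter\Pi_i$.
A convex combination of the two lies on $\partial\Pi_i$.
\end{proof}

\begin{proof}[Proof of (a)]
For each group of an optimal partition, fix a convex polygon $E\subset\inter X$ containing the group in its interior.
Sample each segment $\partial\Pi_i\cap E^+$ at spacing at most $W$, including its endpoints.
This takes $(\per E+o(1))/W$ points.
For small $D$, we have $E^+\subset X$, and any footprint touching the group lies in $\inter E$.
By Lemmas \ref{lem:crossing} and \ref{lem:geometry}(iii), the points are safe.
Now let each $E$ shrink to the hull of its group.
\end{proof}

\subsection{A Single Polygon}

\begin{proof}[Proof of (b)]
Let $P$ be safe, and let $e$ be a side of $\conv\Xobs$ with outward normal $\nu$.
Call $p\in P$ \emph{exposed to $e$} if its orthogonal projection lies in the relative interior of $e$ and the ray from $p$ in direction $\nu$ misses $\inter\Xobs$.

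Take any closed segment of length $W$ in the relative interior of $e$.
Orient the footprint to project exactly onto this segment, and slide it from far away in direction $-\nu$ until it first touches $\Xobs$.
By safety, it has met a point of $P$, and that point is exposed to $e$.
So at least $|e|/W-1$ points are exposed to $e$.

No point $p$ is exposed to two sides.
If $p$ is exposed to $e$ and $p\notin\inter\conv\Xobs$, then its nearest point in the hull is in the relative interior of $e$, which determines $e$.
If $p\in\inter\conv\Xobs$ were exposed to $e$ and $e'$, the two rays would separate the endpoints of $e$.
These endpoints are vertices of $\Xobs$, contradicting the connectedness of $\inter\Xobs$.
Thus, if the hull has $m$ sides, $W|P|\ge F-mW$.
\end{proof}

\subsection{Several Polygons}

\begin{proof}[Proof of (c)]
The idea is that, in the limit, whether a pose can be reached does not depend on its heading.
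The points must then be dense enough to stop the robot in whichever direction is most costly.

Let $P$ be a smallest safe set for each footprint.
Let $f=0$ at the poses that can be reached, avoiding $P$, from a pose whose footprint is disjoint from $X$, and let $f=1$ elsewhere.
Then $2f-1$ is a coloring.
Use the body frame of the box.
We have $f(x,\theta)=0$ if $x$ is farther than $D$ from $X$, and $f(x,\theta)=1$ if the disk of radius $D$ about $x$ lies in $\Xobs$.

Let $\mu$ give mass $W$ to each point of $P$.
By (a), the total masses are bounded.
Pass to a subsequence along which $W|P|$ tends to its lower limit, $\mu\to\mu_\infty$ weakly, $f\to f_\infty$ weak-$*$ in $L^\infty$, and $n$ is either bounded or tends to infinity.
We must show that $\mu_\infty(\R^2)\ge F$.

\emph{The limit does not depend on the heading.}
If $n$ is bounded, the positions within distance $D$ of $P$ have area at most $\pi D^2|P|=\pi D\lambda\cdot W|P|\to0$.
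At every other position the robot can spin in place, so $f$ is independent of $\theta$ there.

If $n\to\infty$, the positions at which the hypothesis of Lemma \ref{lem:mixing} fails have area at most
\[
\frac{\pi K^4D^2|P|}{\lambda K^{-8}}=\pi K^{12}D\cdot W|P|\ \to\ 0.
\]
At every other position, the lemma and continuity in $\theta$ show that the local average $\overline f(x,\cdot)$ varies by at most $1/n$.
In the units of the workspace, the random pose $\gamma$ tends uniformly to the identity.
By right invariance of Lebesgue measure, $\overline f$ has the same weak-$*$ limit as $f$.
In both cases, $f_\infty$ is a function of $x$ alone.
It equals $1$ almost everywhere on $\Xobs$ and $0$ almost everywhere outside $X$.

\emph{The points bound its variation.}
Fix $\theta$, let $e_\theta=(\cos\theta,\sin\theta)$, and let $\xi$ be a smooth compactly supported function on $\R^2$.
Move the box along a line parallel to $e_\theta$, with heading $\theta$.
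Each point of $P$ within $W/2$ of the line lies in the box for an interval of positions of length $D$.
Outside these intervals, $f$ is locally constant.
On each component of their union, replace $f$ with its value just before that component.
The new function has at most one unit jump for each of these points, located within distance $D$ of the point.

Integrate by parts along the line, then integrate over all parallel lines.
Each point of $P$ is counted for a set of lines of measure $W$, so
\[
\Big|\int f(x,\theta)\,e_\theta\cdot\nabla\xi(x)\,dx\Big|\ \le\ \int|\xi|\,d\mu+2D\,\|\nabla\xi\|_\infty\,\mu(\R^2).
\]
Average over an interval of headings, pass to the limit, and shrink the interval.
This yields $|\int f_\infty\,e\cdot\nabla\xi\,dx|\le\int|\xi|\,d\mu_\infty$ for every unit vector $e$.
Let $\zeta\ge0$ be a smooth mollifier with integral $1$ and small support, and let $\Phi=f_\infty*\zeta$.
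Taking $\xi=\zeta(x-\cdot)$ and maximizing over $e$ gives $|\nabla\Phi(x)|\le(\mu_\infty*\zeta)(x)$.
Therefore
\begin{equation}\label{eq:variation}
\int|\nabla\Phi|\,dx\le\mu_\infty(\R^2).
\end{equation}

\emph{Comparison with a fence.}
Inside the interior of each polygon, fix a connected compact set, and let $F'$ be the fence length of these sets.
If the support of $\zeta$ is small enough, $\Phi=1$ on all of them.
By Sard's theorem, for almost every $c\in(0,1)$, the set $\{\Phi>c\}$ is bounded with smooth boundary.
Its components partition our compact sets into groups, and the boundary of each component is at least as long as the perimeter of its convex hull.
So $\{\Phi=c\}$ has length at least $F'$.
The coarea formula and \eqref{eq:variation} give $\mu_\infty(\R^2)\ge F'$.
Letting the compact sets exhaust the interiors of the polygons gives $F'\to F$.
\end{proof}

\subsection{Two Squares}

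\begin{proof}[Proof of (d)]
The two squares have total perimeter $8$, and so does their convex hull, so $F=8$.
The hypotheses imply that $n\to\infty$.
Apply Lemma \ref{lem:rails} to $S=[-2,2]^2$ with $\varepsilon=H^{-2}$.
Here $H\to\infty$ and $H\le0.9\sqrt n+8$, so \eqref{eq:rails} eventually holds.
With $o(1/W)$ points, this keeps the center of the core within $o(1)$ of its initial axis for as long as it remains in $S$.

Next, enlarge each unit square by $2D$ on every side, and place points around it as in the proof of (a), with one change.
On the two sides that face each other, sample the part with $|y|\le1/6$ at spacing at most $1.05W$, and the remaining parts at spacing at most $W$.
In total we have used
\[
\Big(8-\frac23\Big(1-\frac1{1.05}\Big)+o(1)\Big)\frac1W
\]
points, and the constant is less than $7.969$.
It remains to show that these points are eventually safe.

Suppose that a motion from outside $X$ avoids them and touches $\Xobs$, and stop it at the first contact.
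Say that it touches the left square; the other case is symmetric.
Apply Lemma \ref{lem:crossing} to the enlarged left square.
The resulting chord contains no point and has length at least $W$.
So it lies in the sparsely sampled part, and is shorter than $1.05W$.
Let $\varphi$ be the angle between the axis and the horizontal at this moment.
By Lemma \ref{lem:geometry}(iii), $|\cos\varphi|>1/1.05-1/\lambda>0.95$, so the slope of the axis is less than $0.33$ in absolute value.
The center is within $3D$ of a point $(-\frac12,y_0)$ with $|y_0|\le1/6$.

Run the motion backward from this moment.
By Lemma \ref{lem:rails}, until the abscissa of the center leaves $[-1,0.505]$, its ordinate has absolute value at most
\[
1/6+0.33\cdot1.005+o(1)<0.499.
\]
The center must eventually leave $S$.
So it first reaches abscissa $-1$ or $0.505$ with such an ordinate, and it is then inside $\Xobs$.
This happens before the first contact, which is a contradiction.
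\end{proof}

\end{document}
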